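\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\subopt}{\mathsf{SubOpt}}
\newcommand{\rem}{\mathsf{Rem}}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Minimax Rates for Offline Reinforcement Learning\\ with Instrumental Variables}
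\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline policy learning from $N$ trajectories of length $T$ in a confounded Markov decision process with an instrumental variable. Let $H$ be the effective horizon, $C_*$ the coverage constant, $C_\Delta^{-1}$ and $C_\Theta^{-1}$ lower bounds on compliance and on the instrument probabilities, and $\kappa$ the mixing rate. Under value and density-ratio realizability, Fu et al.\ (2022) obtain suboptimality $C_\Delta^2C_\Theta^2C_*H/\sqrt{\kappa NT}$, up to entropy and logarithmic factors. Under weaker assumptions we obtain $C_\Delta\sqrt{C_\Theta C_*H/(NT)}+C_*H\min\{T,\kappa^{-1}\}/(NT)$. The first term is minimax optimal in all of its parameters, and the second cannot be reduced in general. Our estimator does not need to know the mixing rate. When all value functions are realizable, it also adapts to the variance of the comparator policy and needs a relevant instrument only along that policy. To our knowledge, the $\sqrt H$ dependence under this type of realizability is new even without confounding.
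\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks a good policy from logged trajectories. If the logged actions depended on unrecorded variables, their effects cannot be read from the data, but an instrumental variable (IV) can restore identification. Fu, Qi, Wang, Yang, Xu and Kosorok \cite{fu} develop this approach for discounted Markov decision processes (MDPs). They model value functions by a class $\cV$ and density ratios by a class $\cW$. With $n=NT$ transitions, horizon $H=1/(1-\gamma)$ and total covering dimension $\mathfrak C$, their pessimistic estimators have suboptimality of order
\begin{equation}\label{eq:old}
C_\Delta^2C_\Theta^2C_*H\sqrt{\frac{\mathfrak C\log(1/\delta)\log n}{\kappa n}},
\end{equation}
times the constants of a nuisance-estimation oracle.

Three obstacles stand in the way of a sharp bound. (i) The temporal-difference (TD) error of the true value function has mean square $O(H)$. Pessimism, however, ranges over candidates whose TD errors may have mean square of order $H^2$. (ii) The TD errors of these candidates are not martingale differences, so the mixing time multiplies their variance. (iii) A uniformly strong instrument forces every action to be logged with probability at least $1/(C_\Delta C_\Theta)$ in every state, which excludes partial coverage of actions.

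For (i), we test a candidate $v$ against multiples of $w\cdot(v'-v)$ as well as $w$, where $w\in\cW$ and $v'\in\cV$. At the true density ratio, this produces a signal that pays for the excess variance of $v$. For (ii), we pass block sums of TD errors through a convex function. This costs little for a martingale, and it exposes serial correlation. For (iii), we clip the weights at the local strength of the instrument and subtract a charge for the clipped mass. Table \ref{tab} summarizes the outcome.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & Fu et al.\ \cite{fu} & This paper\\ \hline
Coefficient of $\sqrt{\mathfrak C/n}$ & $C_\Delta^2C_\Theta^2C_*H/\sqrt\kappa$ & $C_\Delta\sqrt{C_\Theta C_*H}$ (optimal)\\ \hline
Ergodicity & assumed, $\kappa$ is an input & not assumed, adaptive\\ \hline
Realizability for $\pi\ne\pi^*$ & all $V^\pi\in\cV$, or all $w^\pi\in\cW$ & for each $\pi$, $V^\pi\in\cV$ or $w^\pi\in\cW$\\ \hline
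Strong IV, if all $V^\pi\in\cV$ & everywhere & along $\pi^*$ only\\ \hline
\end{tabular}
\caption{Comparison up to logarithmic factors. Both columns assume $V^{\pi^*}\in\cV$ and $w^{\pi^*}\in\cW$.}\label{tab}
\end{table}

\noindent\textbf{Contribution.} First, we prove a variance-dependent oracle inequality for a single estimator, allowing misspecification of $\cV$ and $\cW$ (Theorem \ref{thm:main}). Second, under the hypotheses of any of the value-based, ratio-based or doubly robust realizable theorems of \cite[\S5]{fu}, it improves the leading term of \eqref{eq:old} by the factor $C_\Delta C_\Theta^{3/2}\sqrt{C_*H/\kappa}$ (Corollary \ref{cor:rate}). Third, we prove a lower bound for each term of the resulting rate (Theorem \ref{thm:lower}). The results are statistical: the estimator searches over finite nets, and we do not claim that it is computationally efficient.

\vskip5pt
\noindent\textbf{Related Work.} The model and its identification formula are those of \cite{fu}, who build on \cite{wt,cui}. Other work with instruments treats additively confounded dynamics \cite{liao}, asymptotically efficient evaluation of one policy \cite{xu}, contextual bandits \cite{chen}, and one-step local improvement without point identification \cite{lin}. We know of no earlier minimax rate for the model of \cite{fu}.

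Without confounding, pessimism based on value classes and test functions is developed in \cite{jh,xie,zw,zhu}. Differences of value functions already serve as test functions in \cite{zw}. The sharpest comparable guarantee we know under value and ratio realizability is that of Zhu, Rashidinejad and Jiao \cite{zhu}, whose leading term is $H\|w^\pi\|_2/\sqrt n$ for independent data. The law of total variance \cite{azar} gives $\sqrt H$ and variance-dependent bounds for tabular models \cite{yw,li}, linear models \cite{yin}, and realizable classes of transition kernels \cite{wzls}. For general value classes, Xi and Xie \cite{xi} recently obtained sample complexity linear in $H$ with a generative model, through a residual-dependent total-variance inequality. They also proved that offline learning needs order $H^2$ samples under realizability, Bellman completeness and concentrability. Remark \ref{rem:unconf} shows that in our setting, with a realizable density ratio, order $H$ suffices offline.

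Mixing is known to affect only lower-order terms in realizable regression \cite{ziemann} and in asymptotically efficient policy evaluation \cite{ku}. Our tests borrow the principle of betting \cite{wr}, used for offline bandits in \cite{ryu}, and the blocking method of \cite{yu}. Lemma \ref{lem:td}(b) is a form of the Dirichlet-form inequality of TD learning \cite{tvr,ollivier}. Our second lower bound hides a random subset of states, as in \cite{foster}.

\vskip5pt
\noindent\textbf{Roadmap.} Sections \ref{sec:model} and \ref{sec:id} give the model and the identification results. Section \ref{sec:method} defines the estimator, and Section \ref{sec:theory} states the upper and lower bounds. The appendices contain the remaining proofs.

\section{Confounded Markov Decision Processes}\label{sec:model}

\noindent\textbf{Data.} At time $t$ there are a state $S_t\in\cS$, an unobserved confounder $U_t$, an instrument $Z_t$, an action $A_t$ and a reward $R_t$. States and confounders lie in standard Borel spaces. Instruments and actions lie in one set $\cA$ of $K\ge2$ unit vectors with $z^\top a=-1/(K-1)$ for $z\neq a$. The data $\cD$ consist of $N$ independent and identically distributed trajectories, each made of the transitions $O_t=(S_t,Z_t,A_t,R_t,S_{t+1})$ for $0\le t<T$. We write $d^b$ for the average of the laws of $S_0,\dots,S_{T-1}$.

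\vskip5pt
\noindent\textbf{Value Function and Performance Metric.} A policy $\pi$ draws $A_t$ from $\pi(\cdot\mid S_t)$. For $\gamma\in[0,1)$ and a known initial law $\nu$, let
\[
V^\pi(s)=\EE_\pi\Big[\sum_{t\ge0}\gamma^tR_t\Bigm|S_0=s\Big],\qquad J(\pi)=(1-\gamma)\nu(V^\pi).
\]
Given a class $\Pi$ with best element $\pi^*$, put $\subopt(\pi)=J(\pi^*)-J(\pi)$. Let $d^\pi$ be the normalized discounted state occupancy of $\pi$ started from $\nu$, and let $w^\pi$ be its density with respect to $d^b$ when this exists.

\vskip5pt
\noindent\textbf{Mixing Time.} For the logged process, let $\beta(\ell)$ be the supremum over $t$ of the total variation distance between the joint law of $(S_j)_{j\le t}$ and $(S_j)_{j\ge t+\ell}$ and the product of their laws. For a confidence level $\delta\in(0,1)$, define
\[
\tau=\min\big(\{T\}\cup\{\ell\ge1:n\beta(\ell)\le\delta/2\}\big).
\]
Always $\tau\le T$. Under the geometric ergodicity assumed in \cite{fu}, also $\tau\le c(1+\kappa^{-1}\log(2n/\delta))$; see Lemma \ref{lem:erg}.

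\vskip5pt
\noindent\textbf{Notation.} We write $n=NT$, $H=1/(1-\gamma)$ and $\mu(f)=\int f\,d\mu$. The letter $c$ denotes a positive absolute constant, not always the same. A generic transition is $O=(S,Z,A,R,S')$, and $\sum_\cD$ sums over the $n$ observed transitions. A function of the state is evaluated at $S$.

\section{Assumptions and Identification Results}\label{sec:id}

The first assumption is the model of \cite[\S3]{fu} in generative form. It makes explicit that the law of $U_t$ given $S_t$ does not depend on $t$, as their proofs also require.

\begin{assumption}\label{ass:model}
\begin{enumerate}[label=(\alph*)]
\item The state $S_0$ has an unknown law $\zeta$. Given $S_t$ and $(S_j,U_j,Z_j,A_j)_{j<t}$, the variables $U_t\sim p_U(\cdot\mid S_t)$ and $Z_t\sim\Theta^*(S_t,\cdot)$ are drawn independently. Then $A_t\sim b(\cdot\mid S_t,U_t,Z_t)$, and then $S_{t+1}\sim p_S(\cdot\mid S_t,U_t,A_t)$.
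\item The reward $R_t\in[-1,1]$ is a fixed function of $(S_t,U_t,A_t,S_{t+1},U_{t+1})$.
\item The compliance $\Delta^*(s,a)=\sum_zz^\top a\;b(a\mid s,u,z)$ does not depend on $u$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:class}
The functions in $\cV$ map $\cS$ to $[-H,H]$, and those in $\cW$ map $\cS$ to $[0,C_*]$, where $C_*\ge1$. A class $\cF_0$ of $[-1,1]$-valued functions contains $\Delta^*$, and a class $\cF_1$ of conditional probability mass functions contains $\Theta^*$. These four classes and $\Pi$ are totally bounded in the supremum norm.
\end{assumption}

The classes of \cite{fu} satisfy this after taking positive parts in $\cW$, clipping $\cF_0$, and discarding the elements of $\cF_1$ that are not mass functions.

For a conditional mass function $\Theta$, let $\theta(s)=\min_z\Theta(s,z)\le1/K$. Let $\EE_\Theta[\cdot\mid s]$ be expectation over one logged transition from $s$, with the instrument drawn from $\Theta$ in place of $\Theta^*$. For $\phi=\phi(S,A,R,S')$, let $P^a\phi(s)$ be its expectation from $s$ when the action is set to $a$ by intervention.

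\begin{lemma}\label{lem:iv}
If $\Theta>0$ and $\phi(s,\cdot)$ is bounded, then
\[
\EE_\Theta\Big[\frac{Z^\top A}{\Theta(s,Z)}\phi\Bigm|s\Big]=\sum_a\Delta^*(s,a)P^a\phi(s),\qquad
\EE_\Theta\Big[\Big(\frac{Z^\top A}{\Theta(s,Z)}\phi\Big)^2\Bigm|s\Big]\le\frac2{\theta(s)}\sum_aP^a\phi^2(s).
\]
\end{lemma}
\begin{proof}
Given $U=u$, the first expectation equals $\sum_{a,z}z^\top a\,b(a\mid s,u,z)\EE[\phi\mid s,u,a]$. Apply Assumption \ref{ass:model}(c) and integrate over $u$. The second is computed in the same way, using $b\le1$ and $\sum_z(z^\top a)^2\le2$.
\end{proof}

Define the TD error and the Bellman residual by
\[
D_v=R+\gamma v(S')-v(S),\qquad \cB^\pi v(s)=\sum_a\pi(a\mid s)P^aD_v(s).
\]
If $\|v\|_\infty\le H$, then $|D_v|\le2H$. Since $\cB^\pi V^\pi=0$, we have $\|\cB^\pi v\|_\infty\le2\|v-V^\pi\|_\infty$. Let $\EE_{d^\pi}$ be expectation over one step of $\pi$ from $S\sim d^\pi$.

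\begin{lemma}\label{lem:td}
For every policy $\pi$ and all bounded $v,v'$:
\begin{enumerate}[label=(\alph*)]
\item $\EE_{d^\pi}[D_v]=J(\pi)-(1-\gamma)\nu(v)$;
\item $\EE_{d^\pi}[(v'-v)(S)(D_v-D_{v'})]\ge\frac12\EE_{d^\pi}[(D_v-D_{v'})^2]$;
\item $\EE_{d^\pi}[D_{V^\pi}^2]\le2H$.
\end{enumerate}
\end{lemma}
\begin{proof}
The flow equation $\EE_{d^\pi}[f(S)-\gamma f(S')]=(1-\gamma)\nu(f)$ gives (a). Applied to $f^2$, it gives $\gamma^2\EE_{d^\pi}f(S')^2\le\EE_{d^\pi}f(S)^2$. For (b), take $f=v'-v$. Then $D_v-D_{v'}=f(S)-\gamma f(S')$, and
\[
2f(S)\big(f(S)-\gamma f(S')\big)=\big(f(S)-\gamma f(S')\big)^2+f(S)^2-\gamma^2f(S')^2.
\]
For (c), the Bellman equation gives $\EE_{d^\pi}D_{V^\pi}^2=\EE_{d^\pi}[(R+\gamma V^\pi(S'))^2-V^\pi(S)^2]\le1+2\gamma H\le 2H$.
\end{proof}

We measure the local strength of the instrument and the coverage of $\pi$ by
\[
I^*(s,a)=\Delta^*(s,a)^2\min_z\Theta^*(s,z),\qquad
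\omega^\pi(s,a)=\frac{d^\pi(s)\,\pi(a\mid s)}{d^b(s)\,I^*(s,a)}\in[0,\infty].
\]
Densities are taken with respect to $d^\pi+d^b$. The ratio is defined almost surely under $\EE_{d^\pi}$.

\section{Instrumental-Variable-Assisted Pessimism via Block Tests}\label{sec:method}

Apart from the classes and $\delta$, the estimator has one input, a clipping level $\Gamma\ge C_*$. The numerical constants below are chosen for ease of checking.

\subsection{Nets and Confidence Set}

Let $\epsilon=1/(nKH)$, and take a finite $\epsilon$-net inside each class. Call three of them $\bar\Pi$, $\bar\cV$ and $\bar\cW$, and add the zero function to $\bar\cV$. For $\pi\in\Pi$, let $\bar\pi$ be a nearest element of $\bar\Pi$. Form $\bar\cF_0$ and $\bar\cF_1$ from the other two nets by the maps
\[
\Delta\mapsto\operatorname{sign}(\Delta)\min\{|\Delta|+\epsilon,1\},\qquad\Theta\mapsto(\Theta+\epsilon)/(1+K\epsilon),
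\]
with $\operatorname{sign}(0)=1$. Their elements never vanish, and some fixed $(\bar\Delta,\bar\Theta)\in\bar\cF_0\times\bar\cF_1$ satisfies
\begin{equation}\label{eq:net}
|\bar\Delta|\ge|\Delta^*|,\qquad|\bar\Delta-\Delta^*|\le1/n,\qquad\bar\Theta\ge\Theta^*/(1+1/n).
\end{equation}
Put
\[
\mathcal N=|\bar\Pi||\bar\cV|^2|\bar\cW||\bar\cF_0||\bar\cF_1|,\qquad L=\log(32n^2\mathcal N/\delta).
\]
For the polynomial covering numbers of \cite{fu}, with total exponent $\mathfrak C\ge1$, minimal nets give $L\le c\,\mathfrak C\log(nKH)+\log(1/\delta)$. Define the losses
\[
\hat L_1(\Theta)=-\sum_\cD\log\Theta(S,Z),\qquad
\hat L_0(\Delta,\Theta)=\sum_\cD\theta(S)\Big(\|\Delta(S,\cdot)\|_2^2-2\Delta(S,A)\frac{Z^\top A}{\Theta(S,Z)}\Big).
\]
Let $\conf$ consist of the pairs $(\Delta,\Theta)\in\bar\cF_0\times\bar\cF_1$ such that
\[
\hat L_1(\Theta)\le\min_{\bar\cF_1}\hat L_1+5L,\qquad\hat L_0(\Delta,\Theta)\le\min_{\bar\cF_0}\hat L_0(\cdot,\Theta)+15000L.
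\]

\subsection{Block Tests}

Fix $(\pi,v)\in\bar\Pi\times\bar\cV$, and let $\lambda_0=2^{-14}/(\Gamma H)$. A \emph{test} is a choice of
\[
(\Delta,\Theta)\in\conf,\quad w\in\bar\cW,\quad v'\in\bar\cV,\quad\varsigma\in\{-1,1\},\quad\lambda\in\{\lambda_0/j:1\le j\le n\},\quad\ell\in\{1,\dots,T\}.
\]
It determines a strength $I$, a clipped weight $g$, a clipped mass $r$ and a multiplier $m$:
\begin{align*}
I(s,a)&=\theta(s)\Delta(s,a)^2,& g(s,a)&=\min\{w(s)\pi(a\mid s),\,2\Gamma I(s,a)\},\\
r(s)&=w(s)-\textstyle\sum_ag(s,a),& m(s)&=\varsigma+3200\lambda\Gamma\,(v'(s)-v(s)).
\end{align*}
The score of a transition is
\begin{equation}\label{eq:X}
X=\frac{Z^\top A\;g(S,A)}{\Delta(S,A)\Theta(S,Z)}\Big(m(S)D_v-100\lambda\frac{g(S,A)}{I(S,A)}D_v^2\Big)-4Hr(S).
\end{equation}
Cut each trajectory into consecutive blocks of $\ell$ transitions, the last possibly shorter, and let $\cP_\ell$ be the set of all blocks. For a function $Y$ of a transition, $Y_B$ denotes its sum over the block $B$. With $\psi(x)=2\log((1+e^x)/2)$, define
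\[
\hat M(\pi,v)=\max_{\text{tests}}\ \frac1{n\lambda}\Big(\sum_{B\in\cP_\ell}\psi(\lambda X_B)-10^6L\Big)_+ .
\]
Here $e^{\psi(\lambda X_B)/2}$ is the return from staking half of one's capital on the payoff $e^{\lambda X_B}$. When $v=V^\pi$, the negative terms in \eqref{eq:X} keep the expected payoff at most one, up to nuisance error, for every block length.

\subsection{The Pessimistic Estimator}

We output $\hat\pi\in\argmax_{\pi\in\bar\Pi}\hat J(\pi)$, where
\begin{equation}\label{eq:Jhat}
\hat J(\pi)=\min_{v\in\bar\cV}\big\{(1-\gamma)\nu(v)+\hat M(\pi,v)\big\}-2\min_{v\in\bar\cV}\hat M(\pi,v).
\end{equation}
The last term penalizes a policy that no candidate fits. It is what makes $\hat\pi$ doubly robust.

\section{Theoretical Results}\label{sec:theory}

\subsection{Upper Bounds}\label{sec:upper}

Assumptions \ref{ass:model} and \ref{ass:class} are in force throughout this subsection. Define a variance, a remainder and two approximation errors:
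\begin{gather*}
\sigma_\pi^2=\EE_{d^\pi}\big[\min\{\omega^\pi,\Gamma\}D_{V^\pi}^2\big],\qquad \rem=\frac{(\Gamma+C_*\tau)HL}{n},\\
\varepsilon_\cV(\pi)=C_*\inf_{v\in\cV}\|v-V^\pi\|_\infty,\qquad
\varepsilon_\cW(\pi)=H\inf_{w\in\cW}\|d^\pi-wd^b\|_1+H\,\EE_{d^\pi}\big[(1-\Gamma/\omega^\pi)_+\big].
\end{gather*}
By Lemma \ref{lem:td}(c) and $|D_{V^\pi}|\le2H$,
\begin{equation}\label{eq:sigma}
\sigma_\pi^2\le\min\{2\Gamma H,\ 4H^2\,\EE_{d^\pi}\omega^\pi\}.
\end{equation}

The next two lemmas hold on one event $\cE$ of probability at least $1-\delta$, and are proved in \S\ref{app:upper}. The first says that an accurate candidate passes all tests. The second says that a candidate which passes them predicts the value of a covered policy.

\begin{lemma}\label{lem:pass}
On $\cE$, we have $\hat M(\pi,v)\le6C_*\|v-V^\pi\|_\infty$ for all $(\pi,v)\in\bar\Pi\times\bar\cV$.
\end{lemma}

\begin{lemma}\label{lem:sound}
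On $\cE$, for all $(\pi,v)\in\Pi\times\bar\cV$,
\[
|J(\pi)-(1-\gamma)\nu(v)|\le\hat M(\bar\pi,v)+c\Big(\min\Big\{\sigma_\pi\sqrt{\tfrac Ln}+\varepsilon_\cV(\pi),\ \sqrt{\tfrac{\Gamma HL}n}\Big\}+\varepsilon_\cW(\pi)+\rem\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:model} and \ref{ass:class}, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\[
J(\pi)-J(\hat\pi)\le c\Big(\sigma_\pi\sqrt{\frac Ln}+\frac{(\Gamma+C_*\tau)HL}n+\varepsilon_\cV(\pi)+\varepsilon_\cW(\pi)+\varepsilon_\Pi\Big),
\]
where $\varepsilon_\Pi=\sup_{\pi'\in\Pi}\min\big\{\varepsilon_\cV(\pi'),\ \varepsilon_\cW(\pi')+\sqrt{\Gamma HL/n}\big\}$.
\end{theorem}
\begin{proof}
We work on $\cE$ and bound $\hat J(\hat\pi)$ from above in two ways. Insert in the first minimum of \eqref{eq:Jhat} the $v$ nearest to $V^{\hat\pi}$. Lemma \ref{lem:pass} and $\hat M\ge0$ give
\[
\hat J(\hat\pi)\le J(\hat\pi)+7\varepsilon_\cV(\hat\pi)+7C_*\epsilon.
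\]
Insert instead a minimizer $v$ of $\hat M(\hat\pi,\cdot)$. Lemma \ref{lem:sound} gives
\[
\hat J(\hat\pi)\le(1-\gamma)\nu(v)-\hat M(\hat\pi,v)\le J(\hat\pi)+c\big(\sqrt{\Gamma HL/n}+\varepsilon_\cW(\hat\pi)+\rem\big).
\]
Together these show $\hat J(\hat\pi)\le J(\hat\pi)+c(\varepsilon_\Pi+\rem)$.

Now let $\pi\in\Pi$. By contraction of the Bellman operator, $\|V^\pi-V^{\bar\pi}\|_\infty\le H\|\cB^{\bar\pi}V^\pi\|_\infty\le KH^2\epsilon=H/n$. Lemma \ref{lem:pass} therefore gives $\min_v\hat M(\bar\pi,v)\le c(\varepsilon_\cV(\pi)+\rem)$. Applying Lemma \ref{lem:sound} to the first minimum in \eqref{eq:Jhat}, we obtain
\[
\hat J(\bar\pi)\ge J(\pi)-c\big(\sigma_\pi\sqrt{L/n}+\varepsilon_\cV(\pi)+\varepsilon_\cW(\pi)+\rem\big).
\]
The theorem follows from $\hat J(\bar\pi)\le\hat J(\hat\pi)$.
\end{proof}

\begin{corollary}[Doubly Robust Rate]\label{cor:rate}
Suppose that $|\Delta^*|\ge C_\Delta^{-1}$ and $\Theta^*\ge C_\Theta^{-1}$. Suppose that $V^{\pi^*}\in\cV$ and $w^{\pi^*}\in\cW$, and that each $\pi\in\Pi$ has $V^\pi\in\cV$ or $w^\pi\in\cW$. Take $\Gamma=C_*C_\Theta C_\Delta^2$. Then with probability at least $1-\delta$,
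\begin{equation}\label{eq:new}
\subopt(\hat\pi)\le c\Big(C_\Delta\sqrt{\frac{C_\Theta C_*HL}{NT}}+\frac{C_*H\tau L}{NT}\Big).
\end{equation}
\end{corollary}
\begin{proof}
If $w^\pi\in\cW$, then $\omega^\pi\le\Gamma$ and $\varepsilon_\cW(\pi)=0$. Hence $\varepsilon_\Pi\le\sqrt{\Gamma HL/n}$. Apply Theorem \ref{thm:main} to $\pi^*$ and use \eqref{eq:sigma}. If $\Gamma HL/n\le1$, this term is at most its square root. Otherwise \eqref{eq:new} follows from $\subopt\le2$.
\end{proof}

Under geometric ergodicity with $\kappa\le1$, the second term of \eqref{eq:new} is at most the square of \eqref{eq:old}, up to logarithms. So, up to logarithms, \eqref{eq:new} improves on \eqref{eq:old} whenever the latter is below one. The next consequence of Theorem \ref{thm:main} puts no uniform lower bound on $|\Delta^*|$ or $\Theta^*$.

\begin{corollary}[Weak Instruments and Variance Adaptivity]\label{cor:weak}
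Suppose that $V^\pi\in\cV$ for all $\pi\in\Pi$. With probability at least $1-\delta$, every $\pi\in\Pi$ with $w^\pi\in\cW$ and $\omega^\pi\le\Gamma$ almost surely satisfies
\[
J(\pi)-J(\hat\pi)\le c\Big(\sqrt{\frac{\EE_{d^\pi}[\omega^\pi D_{V^\pi}^2]\,L}{NT}}+\frac{(\Gamma+C_*\tau)HL}{NT}\Big).
\]
\end{corollary}

\begin{remark}[No Confounding]\label{rem:unconf}
Suppose it is known that $A=Z$, so that $\Theta^*$ is the behavior policy. Take $\bar\cF_0=\{1\}$, and redefine $I(s,a)=\Theta(s,a)$ and $I^*(s,a)=\Theta^*(s,a)$. Theorem \ref{thm:main} remains valid, as checked at the end of \S\ref{app:upper}, and $\omega^\pi$ is now the usual state--action density ratio. By \eqref{eq:sigma}, the leading term of Corollary \ref{cor:weak} is at most that of \cite{zhu} in order. For independent transitions ($T=1$), accuracy $\varepsilon\le1$ is reached once $n\ge c\,\Gamma HL/\varepsilon^2$. Our classes model $V^\pi$, the state ratio and the behavior policy, whereas \cite{zhu} models $Q^\pi$ and the state--action ratio. The $H^2$ lower bound of \cite{xi} does not apply, because its learner is not given a small class containing the density ratio.
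\end{remark}

\subsection{Lower Bounds}\label{sec:lower}

Call a family of confounded MDPs \emph{$d$-admissible} if its members share $\nu$, $\Delta^*$, $\Theta^*$ and classes $\Pi,\cV,\cW$ of size at most $4^d$, and each member satisfies the hypotheses of Corollary \ref{cor:rate}. An estimator may know the family and may output any stationary policy.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, $C_*\ge20$, $C_\Theta\ge3$, $C_\Delta\ge2$, and let $d,N,T$ be positive integers.
\begin{enumerate}[label=(\alph*)]
\item There is a $d$-admissible family on which every estimator has worst-case expected suboptimality at least
\[
c\min\Big\{1,\ C_\Delta\sqrt{\frac{C_\Theta C_*Hd}{NT}}\Big\}.
\]
Its members are geometrically ergodic with $\kappa=(1-\gamma)/12$. For estimators with values in $\Pi$, the same bound holds on a family with $\kappa=1/12$.
\item If $T\ge2$ and $N\ge dT$, there is a $d$-admissible family on which every estimator has worst-case expected suboptimality at least $c\min\{1,C_*Hd/N\}$.
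\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:lower}. On a $d$-admissible family, $\delta=1/(2n)$ gives $L\le c(d+\log n)$, and $\tau\le T$ always. Thus, for the parameters of Theorem \ref{thm:lower} with $d\ge\log n$ and $N\ge dT$, the largest minimax risk of a $d$-admissible family is, up to absolute constants,
\[
\min\Big\{1,\ C_\Delta\sqrt{\frac{C_\Theta C_*Hd}{NT}}+\frac{C_*Hd}N\Big\}.
\]
For $T=1$, part (a) alone gives the lower bound, because the last term can be dropped.

\section{Conclusion}

Under value and density-ratio realizability, the leading term for offline RL with an instrument is $C_\Delta\sqrt{C_\Theta C_*HL/(NT)}$, and dependence within trajectories enters only at order $1/(NT)$. Two questions remain open here. We have shown the second term to be sharp only for $\tau=T$ and $N\ge dT$, and its exact form under fast mixing may be smaller. We also do not know whether an oracle-efficient algorithm attains the same rate.

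\begin{thebibliography}{99}\small
\bibitem{azar} M.~G. Azar, R. Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\bibitem{chen} S. Chen, Y. Wang, Z. Wang and Z. Yang. A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv:2303.11187.
\bibitem{cui} Y. Cui and E. Tchetgen Tchetgen. A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. \emph{JASA}, 2021.
\bibitem{foster} D.~J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem{fu} Z. Fu, Z. Qi, Z. Wang, Z. Yang, Y. Xu and M.~R. Kosorok. Offline reinforcement learning with instrumental variables in confounded Markov decision processes. arXiv:2209.08666.
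\bibitem{jh} N. Jiang and J. Huang. Minimax value interval for off-policy evaluation and policy optimization. \emph{NeurIPS}, 2020.
\bibitem{ku} N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 2022.
\bibitem{li} G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 2024.
\bibitem{liao} L. Liao, Z. Fu, Z. Yang, Y. Wang, M. Kolar and Z. Wang. Instrumental variable value iteration for causal offline reinforcement learning. arXiv:2102.09907.
\bibitem{lin} S. Lin and V. Syrgkanis. Policy improvement with terrible but valid instruments. arXiv:2611.38506.
\bibitem{ollivier} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. Preprint, 2018.
\bibitem{ryu} J.~J. Ryu, J. Kwon, B. Koppe and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. arXiv:2502.10826.
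\bibitem{tvr} J.~N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automatic Control}, 1997.
\bibitem{wt} L. Wang and E. Tchetgen Tchetgen. Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. \emph{JRSS B}, 2018.
\bibitem{wzls} Z. Wang, D. Zhou, J.~C.~S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. \emph{ICLR}, 2025.
\bibitem{wr} I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. \emph{JRSS B}, 2024.
\bibitem{xi} S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
\bibitem{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
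\bibitem{xu} Y. Xu, J. Zhu, C. Shi, S. Luo and R. Song. An instrumental variable approach to confounded off-policy evaluation. arXiv:2212.14468.
\bibitem{yin} M. Yin, Y. Duan, M. Wang and Y.-X. Wang. Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. arXiv:2203.05804.
\bibitem{yw} M. Yin and Y.-X. Wang. Towards instance-optimal offline reinforcement learning with pessimism. \emph{NeurIPS}, 2021.
\bibitem{yu} B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability}, 1994.
\bibitem{zw} A. Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.
\bibitem{zhang} T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 2006.
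\bibitem{zhu} H. Zhu, P. Rashidinejad and J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. \emph{NeurIPS}, 2023.
\bibitem{ziemann} I. Ziemann, S. Tu, G.~J. Pappas and N. Matni. Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{thebibliography}

\appendix

\section{Auxiliary Results}\label{app:aux}

The function $\psi(x)=x+2\log\cosh(x/2)$ is convex, increasing and $2$-Lipschitz. From $\log\cosh y\ge y^2/2-y^4/12$ we get $\psi(x)\ge x+x^2/5$ for $|x|\le1$. For a pair $(\Delta,\Theta)$, define
\[
h_0^2(s)=\theta(s)\|\Delta(s,\cdot)-\Delta^*(s,\cdot)\|_2^2,\qquad h_1^2(s)=\sum_z\big(\sqrt{\Theta(s,z)}-\sqrt{\Theta^*(s,z)}\big)^2.
\]

\begin{lemma}\label{lem:mart}
Let $Y$ be a function of a transition with $\EE_{\Theta^*}[e^{2Y}\mid s]\le e^{2\alpha(s)}$ for all $s$, and fix $\ell$. Each of the following holds with probability at least $1-2e^{-L}$:
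\[
\text{(a)}\quad\sum_\cD Y\le\sum_\cD\alpha+L,\qquad\qquad\text{(b)}\quad\sum_{B\in\cP_\ell}\psi(Y_B)\le2\sum_\cD\alpha_++2L.
\]
\end{lemma}
\begin{proof}
Since $R_t$ may depend on $U_{t+1}$, we separate even and odd times. Order the transitions by trajectory and then by time. Given $S_t$ and all earlier transitions whose time has the same parity, $O_t$ has the law defining $\EE_{\Theta^*}[\cdot\mid S_t]$, by Assumption \ref{ass:model}.

For $i\in\{0,1\}$, let $G_B^i$ be the sum of $2(Y-\alpha)$ over the transitions of parity $i$ in $B$. Given the transitions of that parity in earlier blocks, $e^{G_B^i}$ has mean at most one. Hence so does $e^{\psi(G_B^i)/2}=(1+e^{G_B^i})/2$. Apply Markov's inequality to the products over $B$. Each of $\sum_BG_B^i\le L$ and $\sum_B\psi(G_B^i)\le2L$ then fails with probability at most $e^{-L}$. Finally, $Y_B=(G_B^0+G_B^1)/2+\alpha_B$. This gives (a), and it gives (b) because
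\[
\psi(Y_B)\le\tfrac12\psi(G_B^0)+\tfrac12\psi(G_B^1)+2(\alpha_+)_B.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:change}
If $|Y|\le1/2$, then for any $\Theta$ the hypothesis of Lemma \ref{lem:mart} holds with
\[
\alpha(s)=\EE_\Theta[Y+5Y^2\mid s]+3h_1^2(s).
\]
\end{lemma}
\begin{proof}
Fix $s$. The two laws of the transition agree given $Z$. So their densities $p,p^*$ satisfy $\int k^2=h_1^2$, where $k=\sqrt{p^*}-\sqrt p$. From $p^*=p+2k\sqrt p+k^2\le2p+2k^2$ and $2kY\sqrt p\le Y^2p+k^2$,
\[
\EE_{\Theta^*}Y\le\EE_\Theta Y+\EE_\Theta Y^2+\tfrac32h_1^2,\qquad\EE_{\Theta^*}Y^2\le2\EE_\Theta Y^2+\tfrac12h_1^2.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have $\frac12\log\EE_{\Theta^*}e^{2Y}\le\EE_{\Theta^*}[Y+2Y^2]$. Combine the three bounds.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\mathcal G$ be a finite set of functions $f:\cS\to[-1/\tau,1/\tau]$. With probability at least $1-\delta/2-2|\mathcal G|e^{-L}$, every $f\in\mathcal G$ satisfies $\sum_{B\in\cP_\tau}\psi(f_B)\ge n\,d^b(f)-10L$.
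\end{lemma}
\begin{proof}
We have $|f_B|\le1$, and $e^{-y-y^2}\le1-y$ for $y\le1/2$. Therefore
\[
\EE e^{-\psi(f_B)/5}\le\EE e^{-f_B/5-f_B^2/25}\le e^{-\EE f_B/5}.
\]
For any collection of independent blocks, Markov's inequality now gives $\sum_B\psi(f_B)\ge\sum_B\EE f_B-5L$ for all $f\in\mathcal G$, except with probability $|\mathcal G|e^{-L}$. If $\tau=T$, all blocks are independent.

Otherwise, number the blocks within each trajectory, and treat the odd and the even blocks separately. By the definition of $\beta$ and the triangle inequality, the joint law of the states in either collection is within total variation $\beta(\tau)$ per block of the product of the block laws. The two collections together cost at most $n\beta(\tau)\le\delta/2$. Add the two inequalities and use $\sum_B\EE f_B=n\,d^b(f)$.
\end{proof}

\begin{lemma}\label{lem:erg}
Suppose the chain $W_t=(S_t,Z_t,U_t,A_t)$, with kernel $Q$ and stationary law $G$, is geometrically ergodic in the sense of \cite{fu}: $\|Q^t(x,\cdot)-G\|_\tv\le\varphi(x)e^{-2\kappa t}$, where $\varphi$ has integral at most $c$ under $G$ and under the law of $W_0$. Then $\beta(2k)\le4ce^{-2\kappa k}$ for all $k\ge1$.
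\end{lemma}
\begin{proof}
Enlarge the past up to time $t$ to the past of $W$ up to time $t+k$. By the Markov property, the distance defining $\beta(2k)$ is at most $2\EE\|Q^k(W_{t+k},\cdot)-G\|_\tv$. Replacing the law of $W_{t+k}$ by $G$ changes this expectation by at most $ce^{-2\kappa k}$. Under $G$, the expectation is at most $ce^{-2\kappa k}$.
\end{proof}

\section{Proofs of Results in \S\ref{sec:upper}}\label{app:upper}

Let $\cE$ be the event on which all the applications of Lemmas \ref{lem:mart} and \ref{lem:block} below succeed. They are made for all elements of the nets, whether or not $(\Delta,\Theta)\in\conf$, so each concerns a deterministic function. There are at most $2\mathcal N$ of them in \S\ref{app:conf}, $2n^2\mathcal N$ in \S\ref{app:pass}, and $4n\mathcal N$ in \S\ref{app:sound}. Hence $\cE$ fails with probability at most $\delta/2+16n^2\mathcal Ne^{-L}=\delta$. We omit the conditioning on $s$ from $\EE_\Theta$.

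\subsection{Analysis of the Confidence Set}\label{app:conf}

\begin{lemma}\label{lem:conf}
On $\cE$, we have $(\bar\Delta,\bar\Theta)\in\conf$, and every pair in $\conf$ satisfies $\sum_\cD(h_0^2+3h_1^2)\le250000L$.
\end{lemma}
\begin{proof}
We begin with the standard likelihood argument \cite{zhang}. For $Y=\frac14\log(\Theta/\Theta^*)(S,Z)$ we have $\EE_{\Theta^*}e^{2Y}=1-h_1^2/2$, so Lemma \ref{lem:mart}(a) applies with $\alpha=-h_1^2/4$. By \eqref{eq:net}, $\sum_\cD\log(\Theta^*/\bar\Theta)\le1\le L$. Thus, for all $\Theta\in\bar\cF_1$,
\[
\hat L_1(\bar\Theta)-\hat L_1(\Theta)\le5L-\sum_\cD h_1^2.
\]
So $\bar\Theta$ meets the first constraint of $\conf$, and every $\Theta$ meeting it has $\sum_\cD h_1^2\le10L$.

Next fix $(\Delta,\Theta)$ and put $y=\theta\|\Delta-\bar\Delta\|_2^2$. We have $\hat L_0(\bar\Delta,\Theta)-\hat L_0(\Delta,\Theta)=\sum_\cD G$, where $G=2G_1-G_2$ and
\[
G_1=\theta\,(\Delta-\bar\Delta)(S,A)\frac{Z^\top A}{\Theta(S,Z)},\qquad G_2=\theta\,\langle\Delta-\bar\Delta,\Delta+\bar\Delta\rangle.
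\]
Since $K\theta\le1$, we have $|G_1|\le2$, $|G_2|\le1$, $G_2^2\le4y$ and $\theta\|\bar\Delta-\Delta^*\|_2^2\le1/n$. Lemma \ref{lem:iv} gives $\EE_\Theta G_1^2\le2y$, so $\EE_\Theta G^2\le24y$. It also gives
\[
\EE_\Theta G=-y+2\theta\langle\Delta-\bar\Delta,\Delta^*-\bar\Delta\rangle\le-y/2+2/n.
\]
For $Y=G/480$ it follows that $\EE_\Theta[Y+5Y^2]\le(-y/4+2/n)/480$. If $\Theta$ meets the first constraint, Lemmas \ref{lem:mart}(a) and \ref{lem:change} yield
\[
\hat L_0(\bar\Delta,\Theta)-\hat L_0(\Delta,\Theta)\le-\frac14\sum_\cD y+2+480\cdot31L\le15000L-\frac14\sum_\cD y.
\]
Hence $(\bar\Delta,\bar\Theta)\in\conf$, and every pair in $\conf$ has $\sum_\cD y\le120000L$. Conclude with $h_0^2\le2y+2/n$.
\end{proof}

\subsection{Moments of the Score}\label{app:mom}

Write \eqref{eq:X} as $X=\rho\phi-4Hr$, where $\rho$ is the first fraction and $\phi$ is the expression in parentheses. Define
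\[
q(s)=\sum_a\frac{g(s,a)^2}{I(s,a)}P^aD_v^2(s)\le8\Gamma C_*H^2.
\]
From $\lambda\Gamma H\le2^{-14}$, $g\le2\Gamma I$ and $0\le r\le C_*\le\Gamma$, we get
\[
|m|\le\tfrac32,\qquad|\phi|\le2|D_v|,\qquad|\rho|\le2\Gamma,\qquad|X|\le12\Gamma H,\qquad\lambda Hr\le2^{-14}.
\]
Lemma \ref{lem:iv} gives $\EE_\Theta(\rho\phi)^2\le8q$, and so
\begin{equation}\label{eq:second}
(\EE_\Theta X^2)^{1/2}\le3\sqrt q+4Hr.
\end{equation}
It also gives $\EE_\Theta[\rho\phi]=\sum_a(\Delta^*/\Delta)gP^a\phi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big|\EE_\Theta[\rho\phi]-\sum_agP^a\phi\Big|\le\sum_a\sqrt\theta\,|\Delta^*-\Delta|\,\frac g{\sqrt I}\,|P^a\phi|\le2h_0\sqrt q\le\lambda q+h_0^2/\lambda.
\end{equation}
Moreover $\sum_agP^a\phi=m\sum_agP^aD_v-100\lambda q$, and
\begin{equation}\label{eq:clip}
\Big|\sum_agP^aD_v-w\,\cB^\pi v\Big|\le2Hr.
\end{equation}
Combining these bounds,
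\begin{equation}\label{eq:first}
\big|\EE_\Theta X-(mw\,\cB^\pi v-100\lambda q-4Hr)\big|\le\lambda q+3Hr+h_0^2/\lambda.
\end{equation}

\subsection{Proof of Lemma \ref{lem:pass}}\label{app:pass}

Take $Y=\lambda X$, so that $|Y|\le1/2$. By \eqref{eq:second} and \eqref{eq:first},
\begin{align*}
\EE_\Theta[Y+5Y^2]&\le\lambda mw\,\cB^\pi v-99\lambda^2q-\lambda Hr+h_0^2+90\lambda^2q+160(\lambda Hr)^2\\
&\le3\lambda C_*\|v-V^\pi\|_\infty+h_0^2.
\end{align*}
Lemmas \ref{lem:mart}(b), \ref{lem:change} and \ref{lem:conf} show that every test satisfies
\[
\sum_{B\in\cP_\ell}\psi(\lambda X_B)\le6n\lambda C_*\|v-V^\pi\|_\infty+500002L.
\]
The claim follows from the definition of $\hat M$.\qed

\subsection{Proof of Lemma \ref{lem:sound}}\label{app:sound}

We use only those tests of $(\bar\pi,v)$ that have $(\Delta,\Theta)=(\bar\Delta,\bar\Theta)$, $\ell=\tau$ and
\[
\lambda\le\lambda_1:=2^{-14}/(H\max\{\Gamma,C_*\tau\}).
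\]
Lemma \ref{lem:conf} shows that they are available. By \eqref{eq:net}, we have $I\ge I^*/2$, $h_0^2\le1/n$ and $h_1^2\le2-2(1+1/n)^{-1/2}\le1/n$.

\vskip5pt
\noindent\textbf{From the Sample to the Population.} Define
\[
f=mw\,\cB^{\bar\pi}v-400\lambda q-8Hr,\qquad\text{so that}\quad|f|\le12C_*H.
\]
Since $\sum_aI\le1$, the Cauchy--Schwarz inequality gives $|\sum_agP^aD_v|\le\sqrt q$. Also $400\lambda\sqrt q\le1/2$. With \eqref{eq:clip}, these imply $|f|\le2\sqrt q+11Hr$. By \eqref{eq:second},
\[
\EE_\Theta(f-X)^2\le(5\sqrt q+15Hr)^2\le50q+450H^2r^2.
\]
Take $Y=\lambda(f-X)$, so that $|Y|\le1/2$. By \eqref{eq:first},
\[
\EE_\Theta[Y+5Y^2]\le-299\lambda^2q-\lambda Hr+h_0^2+250\lambda^2q+2250(\lambda Hr)^2\le h_0^2.
\]
Lemmas \ref{lem:mart}(b) and \ref{lem:change} give $\sum_B\psi(Y_B)\le8+2L\le10L$. By convexity,
\[
\psi(\lambda X_B)\ge2\psi(\lambda f_B/2)-\psi(Y_B).
\]
Lemma \ref{lem:block} applies to $\lambda f/2$ because $\lambda\le\lambda_1$. Summing over the blocks gives $\sum_B\psi(\lambda X_B)\ge n\lambda\,d^b(f)-30L$, and hence
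\begin{equation}\label{eq:pop}
d^b(f)\le\hat M(\bar\pi,v)+cL/(n\lambda).
\end{equation}
The rest of the proof is deterministic.

\vskip5pt
\noindent\textbf{Changing the Measure.} Choose $w\in\bar\cW$ to minimize $\|d^\pi-wd^b\|_1$. On $\cS\times\cA$, consider the densities
\[
x=d^\pi(s)\pi(a\mid s),\qquad\bar x=w(s)d^b(s)\bar\pi(a\mid s),\qquad y=d^b(s)I^*(s,a).
\]
Then $\omega^\pi=x/y$, and $\eta:=\int|x-\bar x|\le\inf_{w\in\cW}\|d^\pi-wd^b\|_1+(K+1)\epsilon$. From $I\ge I^*/2$ we get
\[
d^b(r)\le\int(\bar x-\Gamma y)_+\le\EE_{d^\pi}[(1-\Gamma/\omega^\pi)_+]+\eta,\qquad d^b(s)\frac{g^2}I\le2\bar x\min\{\bar x/y,\Gamma\}.
\]
The map $t\mapsto t\min\{t/y,\Gamma\}$ is $2\Gamma$-Lipschitz on $[0,\infty)$, where it is read as $\Gamma t$ if $y=0$. Consequently,
\begin{align*}
d^b(q)&\le2\EE_{d^\pi}[\min\{\omega^\pi,\Gamma\}D_v^2]+16\Gamma H^2\eta\\
&\le4\EE_{d^\pi}[\min\{\omega^\pi,\Gamma\}D_{v'}^2]+4\Gamma\,\EE_{d^\pi}[(D_v-D_{v'})^2]+16\Gamma H^2\eta.
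\end{align*}
Finally, $d^b(mw\,\cB^{\bar\pi}v)\ge\EE_{d^\pi}[mD_v]-3H\eta$.

\vskip5pt
\noindent\textbf{Cancelling the Excess Variance.} Choose $\varsigma$ to be the sign of $\EE_{d^\pi}D_v$. By Lemma \ref{lem:td}(a) and (b),
\[
\EE_{d^\pi}[mD_v]\ge|J(\pi)-(1-\gamma)\nu(v)|+1600\lambda\Gamma\,\EE_{d^\pi}[(D_v-D_{v'})^2]-6400\lambda\Gamma H\|\cB^\pi v'\|_\infty.
\]
The middle term cancels the corresponding term in the bound on $400\lambda\,d^b(q)$. Substituting in \eqref{eq:pop}, we obtain
\begin{equation}\label{eq:master}
|J(\pi)-(1-\gamma)\nu(v)|\le\hat M(\bar\pi,v)+c\Big(\lambda\Sigma(v')+\frac L{n\lambda}+\varepsilon_\cW(\pi)+\frac1n\Big),
\end{equation}
where $\Sigma(v')=\EE_{d^\pi}[\min\{\omega^\pi,\Gamma\}D_{v'}^2]+\Gamma H\|\cB^\pi v'\|_\infty$.

\vskip5pt
\noindent\textbf{Combining Everything.} For $v'=0$ we have $\Sigma(0)\le2\Gamma H$. For the $v'\in\bar\cV$ nearest to $V^\pi$ we have $\Sigma(v')\le\sigma_\pi^2+10\Gamma H\|v'-V^\pi\|_\infty$, and so $\lambda\Sigma(v')\le\lambda\sigma_\pi^2+\varepsilon_\cV(\pi)+\epsilon$.

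Let $\Sigma$ be $2\Gamma H$ in the first case and $\sigma_\pi^2$ in the second. Since $\Sigma\le2\Gamma H$ and $C_*\tau\le\Gamma n$, the number $\lambda^*=\min\{\lambda_1,\sqrt{L/(n\Sigma)}\}$ lies in $[\lambda_0/n,\lambda_0]$. The grid therefore contains some $\lambda\in[\lambda^*/2,\lambda^*]$. For this $\lambda$,
\[
\lambda\Sigma+L/(n\lambda)\le3\sqrt{\Sigma L/n}+c\,\rem.
\]
Inserting the two choices in \eqref{eq:master} proves the lemma.\qed

\vskip5pt
\noindent\textbf{Verification of Remark \ref{rem:unconf}.} The form of $I$ was used only for \eqref{eq:cs} and for the four bounds $|\rho|\le2\Gamma$, $\EE_\Theta(\rho\phi)^2\le8q$, $\sum_aI\le1$ and $I\ge I^*/2$. In the setting of the remark, $\Delta=\Delta^*=1$, so the left side of \eqref{eq:cs} is zero. The four bounds follow from $\rho=g(S,A)/\Theta(S,A)$, $I=\Theta$ and \eqref{eq:net}.

\section{Proofs of Results in \S\ref{sec:lower}}\label{app:lower}

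Both parts use Assouad's method. The models have states $x_1,\dots,x_d$ and signs $\xi\in\{-1,1\}^d$, and flipping $\xi_j$ changes the optimal action $a_j^*$ at $x_j$. Suppose that every such flip changes the law of the data by at most $1/2$ in total variation. Then the expectations of $1-\hat\pi(a_j^*\mid x_j)$ under the two signs sum to at least $1/2$. For uniform $\xi$, this gives
\begin{equation}\label{eq:assouad}
\EE\sum_j\big(1-\hat\pi(a_j^*\mid x_j)\big)\ge d/4.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}(a)}

\noindent\textbf{Construction.} There are states $o,x_1,\dots,x_d$ and actions $a_1,a_2,a_3$. The confounder is uniform on the actions. The instrument equals $a_1$ with probability $1/C_\Theta$, and its other two values are equally likely. With $\Delta=1/C_\Delta$, let
\[
b(a\mid s,u,z)=\Delta\mathbf 1\{a=z\}+(1-\Delta)\mathbf 1\{a=u\}.
\]
Then $\Delta^*\equiv\Delta$ and $\Theta^*\ge1/C_\Theta$. Let $\nu$ be uniform on the $x_j$. Let $\zeta(x_j)=\mu:=10/(C_*d)$, with the remaining mass, at least $1/2$, on $o$.

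Put $p=1-\gamma$, and fix $\varrho\in\{p,1\}$ and $\alpha\in(0,1/2]$. The action $a_3$ has reward $-1$. It redraws the state from $\zeta$ with probability $\varrho$ and otherwise leaves it unchanged. At $o$, the other two actions have reward $0$ and stay at $o$. At $x_j$, they have reward $1$ and either stay or move to $o$. The probability of moving is $p(1+\xi_j\alpha)$ if $A=a_1$ and $U\ne a_1$, and is $p$ otherwise.

Let $\Pi$ consist of the $2^d$ deterministic policies that use $a_1$ or $a_2$ at each $x_j$ and $a_1$ at $o$. Let $\cV$ and $\cW$ collect $V^\pi$ and $w^\pi$ over all $\xi$ and all $\pi\in\Pi$.

\vskip5pt
\noindent\textbf{Admissibility.} In every state, $a_3$ is logged with the same probability $b_3\ge1/6$. So the state is reset with probability at least $\varrho/6$ per step, which gives geometric ergodicity with $\varphi\equiv2$ and $\kappa=\varrho/12$. The logged marginals $p_t$ satisfy
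\[
p_{t+1}(x_j)=(1-b_3\varrho-l_j)\,p_t(x_j)+b_3\varrho\mu,\qquad0\le l_j\le3p/2\le9b_3\varrho,
\]
where $l_j$ is the probability of moving to $o$ through $a_1$ or $a_2$. By induction, $\mu/10\le p_t(x_j)\le\mu$ and $p_t(o)\ge1/2$. For $\pi\in\Pi$ we have $d^\pi(x_j)\le1/d$, so $w^\pi\le C_*$.

\vskip5pt
\noindent\textbf{Loss.} Under intervention, $a_1$ leaves $x_j$ with probability $p(1+2\xi_j\alpha/3)$. Thus $a_j^*=a_1$ if $\xi_j=-1$, and $a_j^*=a_2$ otherwise. Write $V=V^{\pi^*}$. Then $V(o)=0$ and $H/2\le V(x_j)\le H$. At $x_j$, the worse of $a_1$ and $a_2$ has
\[
P^aD_V=-\tfrac23\gamma p\alpha V(x_j)\le-\alpha/6.
\]
At $o$, both have $P^aD_V=0$. If $\varrho=p$, then $P^{a_3}D_V\le-1+p\,\zeta(V)\le-1/2$ everywhere.

Let $\pi$ be any stationary policy if $\varrho=p$, or any element of $\Pi$ if $\varrho=1$. It leaves $x_j$ with probability at most $3p/2$ per step, so $d^\pi(x_j)\ge2/(5d)$. Lemma \ref{lem:td}(a) gives
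\[
\subopt(\pi)=-\EE_{d^\pi}D_V\ge\frac\alpha{15d}\sum_j\big(1-\pi(a_j^*\mid x_j)\big).
\]

\noindent\textbf{Information.} If $Z\ne a_1$, then $A=a_1$ forces $U=a_1$. So $\xi_j$ affects the law of an observed transition only when $S=x_j$ and $Z=a_1$. In that case, flipping it moves mass $4\Delta p\alpha/3$ between the outcomes $(A,S')=(a_1,o)$ and $(a_1,x_j)$. Each of these has probability at least $p/6$. The $\chi^2$ divergence is therefore at most $22\Delta^2p\alpha^2$. By the chain rule, the Kullback--Leibler divergence between the laws of the data is at most
\[
\frac{n\mu}{C_\Theta}\cdot22\Delta^2p\alpha^2=\frac{220\,n\alpha^2}{C_*C_\Theta C_\Delta^2Hd}.
\]
Take $\alpha=\min\{1/2,(C_*C_\Theta C_\Delta^2Hd/(440n))^{1/2}\}$. By Pinsker's inequality, \eqref{eq:assouad} applies, and the average risk is at least $\alpha/60$.\qed

\subsection{Proof of Theorem \ref{thm:lower}(b)}

The idea is to let $d^b$ cover certain states only through rare trajectories, which are usually absent from the data.

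\vskip5pt
\noindent\textbf{Construction.} Let $K=2$, let $Z$ be uniform, and let $A=Z$. Then $\Delta^*=1$ and $\Theta^*=1/2$. Put
\[
p=\min\{1/(8N),\ 1/(2dC_*H)\},\qquad M=4N^2.
\]
There are clock states $k_0,\dots,k_{T-2}$ and absorbing states $o_1,o_2$. For each $j\le d$ there are states $x_j,y_j$ and a set $E_j$ of $2M$ further states. A model is specified by $\xi$ and by a partition of each $E_j$ into halves $E_j^+$ and $E_j^-$.

All rewards are $1$, except that $o_2$ pays $1-\gamma/4$ and $y_j$ pays $0$ when $\xi_j=-1$. Actions matter only at the $x_j$, where $a_2$ leads to $o_2$. The other transitions are as follows. A move to a set goes to a uniform element of it.
\begin{itemize}
\item If $\xi_j=1$, then $a_1$ leads from $x_j$ to $E_j^+$. Also $E_j^+\to o_1$, $E_j^-\to y_j$ and $y_j\to E_j^-$.
\item If $\xi_j=-1$, then $a_1$ leads from $x_j$ to $E_j$. Each element of $E_j$ moves to $o_1$ or $y_j$ with equal probability, and $y_j$ is absorbing.
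\item The clock moves from $k_t$ to $k_{t+1}$. From $k_{T-2}$ it moves to each $x_j$ and to each $E_j$ with probability $4Tp$, and otherwise to $o_1$. This is possible because $8dTp\le dT/N\le1$.
\end{itemize}
The law $\zeta$ puts mass $1/4$ on each of $k_0$ and $o_2$. For each $j$, it puts mass $p/2$ on $y_j$ and $p/2$ uniformly on $E_j^-$ if $\xi_j=1$, and mass $p$ on $y_j$ otherwise. The rest, at least $1/4$, is on $o_1$. Let
\[
\nu(x_j)=C_*Hp/4,\qquad\nu(y_j)=(1+\gamma)C_*p/2.
\]
These masses sum to at most $1/2$, and the rest of $\nu$ is on $o_1$. Let $\Pi$ consist of the $2^d$ deterministic choices of actions at the $x_j$.

\vskip5pt
\noindent\textbf{Loss.} The value on $E_j$ is constant. It equals $H$ if $\xi_j=1$ and $H-\gamma H/2$ otherwise. The value of $o_2$ is $H-\gamma H/4$. So $a_j^*=a_1$ exactly when $\xi_j=1$, and the wrong action loses $\gamma^2H/4\ge H/16$. Hence every policy satisfies
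\begin{equation}\label{eq:lossb}
\subopt(\pi)\ge\frac{C_*Hp}{64}\sum_j\big(1-\pi(a_j^*\mid x_j)\big).
\end{equation}

\noindent\textbf{Admissibility.} We have $d^b(x_j)=p$ and $w^{\pi^*}(x_j)=C_*/4$. If $\xi_j=1$, the masses and ratios are
\[
\begin{array}{c|ccc}
 & E_j^+ & E_j^- & y_j\\ \hline
d^b & p/2 & p & p/2\\
d^{\pi^*} & \gamma C_*p/4 & \gamma C_*p/2 & C_*p/2\\
w^{\pi^*} & \gamma C_*/2 & \gamma C_*/2 & C_*
\end{array}
\]
If $\xi_j=-1$, then $w^{\pi^*}$ is $0$ on $E_j$ and $(1+\gamma)C_*/2$ at $y_j$. It is $0$ on the clock and at most $4$ at $o_1$ and $o_2$. Thus $w^{\pi^*}\le C_*$, and neither $w^{\pi^*}$ nor any $V^\pi$ depends on the partitions. Classes of size at most $4^d$ therefore contain $w^{\pi^*}$ and all $V^\pi$, $\pi\in\Pi$, in every model.

\vskip5pt
\noindent\textbf{Information.} Draw the partitions uniformly and independently. Fix $j$, and condition on the other signs and partitions. Under either value of $\xi_j$, with probability $(1-p)^N\ge7/8$ no trajectory starts in $E_j\cup\{y_j\}$. Condition on this event.

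Each trajectory now contains at most one element of $E_j$, as $S_{T-1}$ or $S_T$, and no reward at $y_j$ is observed. Erase the identities of these elements. The erased data have the same law for both signs, because a uniform element of $E_j$ moves to $o_1$ or $y_j$ with equal probability in both cases.

Given the erased data and the partition, the identities are independent, and each is uniform on at least $M$ points. So they are distinct with probability at least $1-N^2/(2M)=7/8$. After averaging over the partition, their law is invariant under permutations of $E_j$. Given that they are distinct, they are therefore uniform over distinct tuples, for both signs.

The two averaged laws of the data are thus within total variation $1/8+1/8$. By \eqref{eq:assouad} and \eqref{eq:lossb}, the average risk is at least $dC_*Hp/256\ge c\min\{1,C_*Hd/N\}$.\qed

\end{document}
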